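# How Much Should a Scan Test Studentize? Critical Exponents and Sharp Window Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why does a little studentization control the size of a bootstrap scan test when more does not? Chen, Gao, Hazell, Lei and Lian (2026) divide each window sum by a power $\gamma$ of the local sample variance, and select $\gamma=0.1$ by simulation. We derive the size of their test for independent, bounded, non-identically distributed data, allowing windows barely longer than $\log n$. There are four main results. First, for symmetric data and short windows, the limiting size jumps from zero to one at $\gamma_\star=\frac12-\frac1{\sqrt6}\approx0.092$. Second, with Gaussian multipliers the test is valid if and only if windows are much longer than $(\log n)^3$, except at $\gamma=1/6$, where the threshold is $(\log n)^2$. Third, with multipliers of third moment one, every $\gamma<\gamma_\star$ is valid for windows much longer than $\log n$. Fourth, these multipliers with $\gamma=\gamma_\star$ have exact asymptotic size for windows much longer than $(\log n)^{5/3}$. This threshold is sharp, and no other choice is exact below $(\log n)^2$.

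## 1 Introduction

How much should a scan statistic be studentized? The usual answers are "fully" and "not at all". Chen et al. (2026) propose a continuum in between. To detect short episodes in which one inflation forecast beats another, they divide each window's cumulative loss differential by a power $\gamma\in[0,1/2]$ of its sample variance. They calibrate the maximum with a Gaussian multiplier bootstrap.

Their theory does not distinguish among exponents. For independent data it validates every $\gamma$ once the shortest window length $L$ satisfies $L\gg(\log n)^7$. Yet in their simulations, null rejection rates range from nearly zero to over 40 percent as $\gamma$ varies. This paper asks whether some exponent is the right one, and how short the windows can be for each choice.

We obtain four results. First, there is a critical exponent
$$\gamma_\star=\tfrac12-\tfrac1{\sqrt6}=0.0917\ldots,$$
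the smaller root of $1-12\gamma+12\gamma^2$. For symmetric data and $\log n\ll L\ll(\log n)^2$, the rejection probability tends to zero below $\gamma_\star$ and to one above it.

Second, skewness defeats every exponent on sufficiently short windows. The Gaussian multiplier test is valid exactly when $L\gg(\log n)^3$. The one exception is $\gamma=1/6$, for which the condition is $L\gg(\log n)^2$.

Third, changing the multipliers repairs the test. If their third moment is one, then $\gamma_\star$ is critical for skewed data too, and every smaller exponent controls size whenever $L\gg\log n$.

Fourth, partial studentization removes a known obstruction to the wild bootstrap. Standardized multipliers satisfy $\mathbb E\xi^4\ge1+(\mathbb E\xi^3)^2$, so they cannot reproduce both skewness and kurtosis. At $\gamma_\star$, kurtosis drops out of the fourth-order tail expansion, and matching skewness suffices. The test is then exact precisely when $L\gg(\log n)^{5/3}$. With $p$ windows, this is $\log p=o(L^{3/5})$. We prove that full studentization and no studentization both stop at $\log p=o(L^{1/2})$, whatever the multipliers.

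**Related literature.** The closest result is the independent-data theorem of Chen et al. (2026), which builds on Chernozhukov, Chetverikov and Kato (2017). For unstudentized scans, Gaussian coupling reaches $L\gg(\log n)^3$ (Frick, Munk and Sieling, 2014). Köhne and Mies (2025) avoid a minimal length by reweighting the scales, and obtain validity at sufficiently small levels. Kabluchko and Wang (2014) show how the first non-Gaussian cumulant selects the dominant window length in an i.i.d. unstudentized scan.

A second literature studies maxima of fully studentized or unstudentized means. Fan, Hall and Yao (2007) obtain the range $\log p=o(L^{1/3})$ for normal calibration and $o(L^{1/2})$ for bootstrap calibration, where $L$ is the sample size. Recent refinements include Koike (2026), Das (2026), Wu, Guo and Zhou (2026), and Jirak and Peer (2027). Third-moment matching goes back to Liu (1988) and Mammen (1993). Its conflict with the fourth moment is discussed by Davidson and Flachaire (2008) and Das (2026). To our knowledge, the exponent of the denominator has not been used to resolve this conflict.

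Our proofs borrow several classical ideas. We use saddlepoint tilting of studentized means (Daniels and Young, 1991), local analysis of exceedances (Pickands, 1969; Chan and Lai, 2003), and declumped Poisson approximation (Arratia, Goldstein and Gordon, 1989). At $\gamma=0$ our tail expansion is Cramér's series, and at $\gamma=1/2$ it agrees with Wang (2011). The cancellation at $1/6$ also underlies an exponential inequality of Delyon (2009).

## 2 The Partially-Studentized Scan Test

**Part I: Hypothesis and statistic.** Let $D_t^{(h)}$ be the loss differential at date $t\in[n]$ and horizon $h\in[H]$. The null $H_0$ states that $\mu_t^{(h)}:=\mathbb ED_t^{(h)}\le0$ for all $t,h$. Let $A$ collect the pairs $a=(I,h)$, where $I\subset[n]$ is an interval with $L\le|I|\le L_{\max}$. Write $S_a$, $\bar D_a$ and $Q_a$ for the sum, mean and sum of squared deviations of $(D_t^{(h)})_{t\in I}$. Then
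$$T_a=\frac{S_a}{|I|^{1/2-\gamma}Q_a^\gamma},\qquad T_{\max}=\max_{a\in A}T_a .$$
A ratio with zero denominator is set to zero.

**Part II: Bootstrap.** Draw i.i.d. multipliers $\xi_t$, independent of the data, with mean zero and variance one. Put $\beta_k=\mathbb E\xi_t^k$. Compute $T_a^*$ from $\xi_t(D_t^{(h)}-\bar D_a)$, $t\in I$, by the same formula, recomputing the denominator. The test rejects when $T_{\max}$ exceeds $c^*$, the conditional $(1-\alpha)$-quantile of $T^*_{\max}$.

Gaussian multipliers give the "Regime I" test of Chen et al. Mammen's two-point multipliers, with values $(1\pm\sqrt5)/2$, have $\beta_3=1$ and $\beta_4=2$.

## 3 Results: Size on Short Windows

Fix $\alpha\in(0,1)$ and a sequence of window lengths. We call the test *valid* if its limiting rejection probability is at most $\alpha$ for every null array satisfying Assumption 1 in the appendix. We call it *exact* if the limit equals $\alpha$ for every such array whose means are all zero.

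**Theorem 1** (Informal; see Appendix Theorems 2–4). *Among window lengths with $\log n\ll L\le n^{o(1)}$, the conditions in Table 1 are necessary and sufficient.*

**Table 1: Sharp window lengths**

| Case | Multipliers and exponent | Valid | Exact |
|---|---|---|---|
| (i) | $\beta_3\ne1$, $\gamma\ne1/6$ | $L\gg(\log n)^3$ | $L\gg(\log n)^3$ |
| (ii) | $\beta_3\ne1$, $\gamma=1/6$; or $\beta_3=1$, $\gamma>\gamma_\star$ | $L\gg(\log n)^2$ | $L\gg(\log n)^2$ |
| (iii) | $\beta_3=1$, $\gamma=\gamma_\star$ | $L\gg(\log n)^{5/3}$ | $L\gg(\log n)^{5/3}$ |
| (iv) | $\beta_3=1$, $\gamma<\gamma_\star$ | always | $L\gg(\log n)^2$ |

**Where the exponents come from.** The following interpretation is not part of the proof. In a window with an extreme statistic, each observation $X$ is reweighted approximately by $\exp(w-\gamma w^2)$, where $w$ is a small multiple of $X$. Now
$$e^{w-\gamma w^2}=1+w+\frac{1-2\gamma}{2}w^2+\frac{1-6\gamma}{6}w^3+\frac{1-12\gamma+12\gamma^2}{24}w^4+\cdots .$$
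The coefficients are rescaled Hermite polynomials evaluated at $(2\gamma)^{-1/2}$. Full studentization removes the second moment, $\gamma=1/6$ removes the third, and $\gamma_\star$ removes the fourth.

## 4 Implications for the Choice of $\gamma$

Chen et al. calibrate $\gamma$ by attaching random signs to the observed loss differentials. That design is symmetric, so it exposes kurtosis and hides skewness. For a comparable benchmark, take i.i.d. symmetric data with kurtosis 3, Gaussian multipliers, and one window length $L\sim(\log n)^2$. Theorem 4 gives these limiting sizes at $\alpha=0.05$:

| $\gamma$ | $0$ | $\gamma_\star$ | $0.1$ | $0.25$ | $0.5$ |
|---|---|---|---|---|---|
| Size | 0.019 | 0.050 | 0.054 | 0.164 | 0.315 |

With independent signs, their simulated size crosses 5 percent between $\gamma=0.10$ and $0.15$ in one comparison, and between $0.25$ and $0.30$ in the other two. Their windows are too short for asymptotics to be precise, so the closeness of $0.1$ to $\gamma_\star$ is only suggestive. Table 1 supports using Mammen's multipliers, with $\gamma$ at or just below $\gamma_\star$.

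## 5 Conclusion

The studentization exponent determines which moment the bootstrap can afford to get wrong. Combining $\gamma_\star$ with third-moment matching is the unique way, within this family of tests, to obtain exact size below $(\log n)^2$. We have not treated serial dependence, heavy tails, or windows of length $O(\log n)$.

---

# Appendix: Econometric Theory

## A.1 Setup

**Assumption 1.** The vectors $D_t\in\mathbb R^H$ are independent, and $H$ is fixed. For constants $B_0<\infty$ and $\sigma_->0$, we have $|D_t^{(h)}|\le B_0$ and $\operatorname{Var}(D_t^{(h)})\ge\sigma_-^2$. Every scanned interval satisfies $|I|^{-1}\sum_{t\in I}\operatorname{Cov}(D_t)\succeq\sigma_-^2I_H$.

**Assumption 2.** The exponent $\gamma\in[0,1/2]$ is fixed. The multiplier law is fixed and sub-Gaussian.

**Assumption 3.** $L/\log n\to\infty$, $L=n^{o(1)}$, and $L_{\max}=O(L)$.

The data laws may depend on $t$ and $n$. All orders below are uniform over windows, and $c,C$ denote positive constants. Put
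$$\tau=\sqrt{(\log n)/L},\qquad \delta=\tau+(\log n)^{-1/2}.$$
Both tend to zero. A *threshold* is a deterministic sequence $x\asymp\sqrt{\log n}$, so that $x\asymp\tau\sqrt L$.

## A.2 Main theorems

When all means are zero, define
$$v_a=\frac1{|I|}\sum_{t\in I}\mathbb E(D_t^{(h)})^2,\qquad m_{k,a}=\frac{v_a^{-k/2}}{|I|}\sum_{t\in I}\mathbb E(D_t^{(h)})^k .$$
Let $\mathcal S(\Delta)=1-(1-\alpha)^{\exp\Delta}$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and all means are zero. There is a threshold $x_n$ with $c^*=x_n+o_p(1/x_n)$, and*
$$\mathcal S\big(\min_a\Delta_a\big)-o(1)\le\mathbb P(T_{\max}>c^*)\le\mathcal S\big(\max_a\Delta_a\big)+o(1).$$
*Here $\Delta_a=|I|\{b_3z_a^3+b_4z_a^4+O(z_a^5)\}$, with $z_a=x_nv_a^{\gamma-1/2}/\sqrt{|I|}$ and*
$$b_3=\frac{(1-\beta_3)(1-6\gamma)}6m_{3,a},$$
$$b_4=-\frac{(\beta_4-1)(1-12\gamma+12\gamma^2)}{24}m_{4,a}-\frac{(1-\beta_3^2)(1-2\gamma)(1-10\gamma)}8m_{3,a}^2 .$$

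**Theorem 3.** *Suppose Assumptions 2 and 3 hold. In cases (i), (ii) and (iii) of Table 1, let $\kappa=3$, $2$ and $5/3$ respectively. Then validity, exactness and $L/(\log n)^\kappa\to\infty$ are equivalent. If $L/(\log n)^\kappa\to0$, the rejection probability tends to one for i.i.d. data from some fixed, finitely supported, mean-zero law.*

*In case (iv) the test is valid, and it is exact if and only if $L/(\log n)^2\to\infty$.*

**Theorem 4.** *In the setting of Theorem 2, suppose either that $\beta_3=1$, or that $\beta_4>1$ and every $D_t^{(h)}$ is symmetric.*

*(a) If $L/(\log n)^2\to0$, the rejection probability tends to $0$ for $\gamma<\gamma_\star$ and to $1$ for $\gamma>\gamma_\star$.*

*(b) If $H=1$, the data are i.i.d. from a fixed law, and $L=L_{\max}\sim\ell(\log n)^2$ with $\ell>0$, it tends to*
$$\mathcal S\!\left(-\frac{(\beta_4-1)(1-12\gamma+12\gamma^2)\,m_4}{6\ell}\right).$$

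**Roadmap of the proofs.** Section A.3 attaches a rate function to each window, and Section A.4 expands it. Section A.5 shows that exceedances cluster in the same way for the data and for the bootstrap, so the two maxima differ only through their rate functions. Section A.6 passes to the conditional bootstrap law, and Section A.7 treats negative means. Section A.8 completes the proofs. The standard results (M1)–(M5) are stated in Section A.9.

## A.3 Preliminary results

We suppress the horizon superscript. Write $d_t=D_t-\mu_t$, $\bar\mu_a=|I|^{-1}\sum_I\mu_t$ and $M_a=\sum_I|\mu_t|$. The probability $\mathbb P$ covers both data and multipliers, and $\mathbb P^*$ conditions on the data. For $y\in\mathbb R^6$, let
$$u(y)=y_1-y_3y_4,\qquad q(y)=y_2-2y_4y_5+y_4^2y_6-u(y)^2,\qquad f_s=u-sq^\gamma .$$
We use two arrays:
$$\text{data: }Y_t=(d_t,d_t^2,0,0,0,0),\qquad\text{bootstrap: }Y_t=(\xi_tD_t,\xi_t^2D_t^2,\xi_t,D_t,\xi_t^2D_t,\xi_t^2).$$
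Both are independent over $t$ and uniformly sub-exponential. Let $\bar Y_a$ be the window mean, and set
$$\mathsf T_a=\sqrt{|I|}\,u(\bar Y_a)/q(\bar Y_a)^\gamma .$$
For the bootstrap array, $\mathsf T_a=T_a^*$. For the data array, $\mathsf T_a$ is the statistic $T_a^0$ computed from $(d_t)$.

In either case, $X_t:=Y_{t,1}$ is centered, $u(\mathbb E\bar Y_a)=0$ and $q(\mathbb E\bar Y_a)\ge\sigma_-^2$. Put $\sigma_t^2=\mathbb EX_t^2$ and $v=|I|^{-1}\sum_I\sigma_t^2$.

An array is *regular on* $\mathcal B\subset A$ if it is the data array, or if it is the bootstrap array and $\max_{a\in\mathcal B}M_a=O(\tau L)$.

Let $G$ be the event that
$$\Big|\sum_{t\in E}(Y_t-\mathbb EY_t)\Big|\le C_0\tau L$$
for both arrays, all horizons and all intervals $E$ with $|E|\le L_{\max}$. By (M1), enlarging $C_0$ makes $\mathbb P(G^c)$ smaller than any prescribed power of $1/n$. On $G$, we have $q(\bar Y_a)\asymp1$, $Q_a\le CL$ and $|\mathsf T_a|\le C\sqrt{\log n}$.

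The first lemma locates the critical value.

**Lemma 5.** *With probability tending to one, $c\sqrt{\log n}<T^*_{\max}\le C\sqrt{\log n}$ and $c^*\ge c\sqrt{\log n}$.*

*Proof.* The upper bound holds on $G$. Also on $G$, the bootstrap numerator is $\sum_I\xi_t(D_t-\bar\mu_a)+O(\log n)$. For small $\epsilon>0$, (M1) shows that this sum exceeds $\epsilon\sqrt{L\log n}$ with probability at least $n^{-1/2}$. There are $\lfloor n/L\rfloor$ disjoint, independent windows, which gives the lower bound on $T^*_{\max}$. Markov's inequality applied to $\mathbb P^*(T^*_{\max}\le c\sqrt{\log n})$ gives the bound on $c^*$. ∎

Let $\Lambda(\theta)=|I|^{-1}\sum_I\log\mathbb Ee^{\theta\cdot Y_t}$, and consider the saddlepoint equations
$$y=\nabla\Lambda(\theta),\qquad\theta=\lambda\nabla f_s(y),\qquad f_s(y)=0.\tag{1}$$
Define
$$\Psi_a(s)=\theta\cdot y-\Lambda(\theta),\qquad K_a(x)=|I|\,\Psi_a\big(x/\sqrt{|I|}\big).$$
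When both arrays appear, a star marks the bootstrap version. The next lemma collects the basic properties.

**Lemma 6.** *For $|s|\le c$, system (1) has a unique solution $(\theta,\lambda)$ near zero. It is smooth in $s$, with uniformly bounded derivatives of each order. If $f$ or $\Lambda$ depends smoothly on a parameter $\epsilon$, then*
$$\partial_\epsilon\Psi_a=-\lambda\,\partial_\epsilon f(y)-\partial_\epsilon\Lambda(\theta).\tag{2}$$
*For a regular array and a threshold $x$, put $s=x/\sqrt{|I|}$ and $\lambda_0=sv^{\gamma-1}$. Then*
$$\begin{gathered}\lambda,\theta_1=\lambda_0+O(\tau^2),\qquad y_1=\lambda_0v+O(\tau^2),\qquad\theta_2=-\gamma\lambda_0^2+O(\tau^3),\\ \theta_3=O(\tau^2),\qquad\theta_4,\theta_5,\theta_6=O(\tau^3).\end{gathered}\tag{3}$$
*Moreover, $K_a(x)\sim x^2v^{2\gamma-1}/2$ and $K_a'(x)\asymp x$.*

*Proof.* Put $\nu=\nabla u(\mathbb E\bar Y_a)$ and $\Sigma=\nabla^2\Lambda(0)$. At $s=0$ the system is solved by $(\theta,\lambda)=0$. Its Jacobian there is
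$$\begin{pmatrix}I_6&-\nu\\ \nu^\top\Sigma&0\end{pmatrix},$$
with determinant $\nu^\top\Sigma\nu$. This is the average variance of $d_t$ or of $\xi_t(D_t-\bar\mu_a)$, so it is at least $\sigma_-^2$. The implicit function theorem therefore applies uniformly.

Differentiating the definition gives $\partial_\epsilon\Psi_a=\theta\cdot\partial_\epsilon y-\partial_\epsilon\Lambda$. Differentiating $f(y)=0$ gives $\theta\cdot\partial_\epsilon y=-\lambda\partial_\epsilon f$. This proves (2), and in particular $\Psi_a'(s)=\lambda q(y)^\gamma$.

On $\{f_s=0\}$,
$$\nabla f_s=\Big(1+\frac{2\gamma u^2}q\Big)(1,0,-y_4,-y_3,0,0)-\frac{\gamma u}q\,(0,1,0,2y_4y_6-2y_5,-2y_4,y_4^2).\tag{4}$$
Since $y=\mathbb E\bar Y_a+O(\tau)$, regularity gives $y_1,y_3,y_4,y_5=O(\tau)$ and $q=v+O(\tau)$. Hence $\theta_1=\lambda+O(\tau^3)$, and the other coordinates of $\theta$ are $O(\tau^2)$. It follows that
$$y_1=\theta_1v+O(\tau^2),\qquad y_3=O(\tau|\bar\mu_a|+\tau^2)=O(\tau^2)$$
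for the bootstrap array. For the data array the first relation holds and $y_3=0$. Now $u=sq^\gamma$ and (4) yield (3). The last claims follow from $\Psi_a'(s)=sv^{2\gamma-1}+O(\tau^2)$ and $\Psi_a(s)=s\Psi_a'(s)/2+O(s^3)$. ∎

## A.4 Expansion of the rate function

The next lemma produces the critical exponents.

**Lemma 7.** *Suppose all means are zero, and put $z=sv_a^{\gamma-1/2}$. Then*
$$\Psi_a^*(s)-\Psi_a(s)=b_3z^3+b_4z^4+b_5z^5+O(z^6),\qquad b_5=O(1).$$
*If $\beta_3=1$ and $\gamma=\gamma_\star$, then $b_5>0$ for i.i.d. data from some finitely supported law.*

*Proof.* Rescaling the data by $v_a^{-1/2}$ replaces $s$ by $z$, so assume $v_a=1$. Write $m=m_{3,a}$, $m_4=m_{4,a}$ and
$$\varsigma=|I|^{-1}\sum_I\sigma_t^4,\qquad k=m_4-\varsigma,\qquad k_4=m_4-3\varsigma,\qquad\bar\gamma=\tfrac12-\gamma .$$

*Step 1: the data array.* Parametrize the solution by $u=y_1$. By (4), $\theta_2=-\gamma\theta_1u/q+O(u^4)$, where $q=y_2-u^2$. Expanding $y=\nabla\Lambda(\theta)$ in cumulants gives
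$$\begin{aligned}u&=\theta_1+m(\theta_2+\theta_1^2/2)+k\theta_1\theta_2+k_4\theta_1^3/6+O(u^4),\\ y_2&=1+m\theta_1+k(\theta_2+\theta_1^2/2)+O(u^3).\end{aligned}$$
Solving order by order,
$$\begin{aligned}\theta_1&=u-\bar\gamma mu^2+\{\bar\gamma m^2-\gamma(1+\bar\gamma)m^2+\gamma k-k_4/6\}u^3+O(u^4),\\ \theta_2&=-\gamma u^2+\gamma(1+\bar\gamma)mu^3+O(u^4),\\ y_2&=1+mu+\bar\gamma(k-m^2)u^2+O(u^3).\end{aligned}$$
Integrating $d\Psi_a=\theta_1\,du+\theta_2\,dy_2$ gives
$$\Psi_a=\frac{u^2}2-\frac{mu^3}6+\Big\{\frac{m^2}8+\frac{\gamma^2(k-m^2)}2-\frac{k_4}{24}\Big\}u^4+O(u^5).$$
The constraint $u=zq^\gamma$ gives
$$u=z+\gamma mz^2+\{(\tfrac52\gamma^2-\gamma)m^2+\gamma\bar\gamma k-\gamma\}z^3+O(z^4).$$
Substituting,
$$\begin{aligned}\Psi_a={}&\frac{z^2}2-\frac{1-6\gamma}6mz^3\\&+\Big\{-\frac{1-12\gamma+12\gamma^2}{24}m_4+\frac{(1-2\gamma)(1-10\gamma)}8m^2+\frac{(1-2\gamma)^2}8\varsigma-\gamma\Big\}z^4+O(z^5).\end{aligned}\tag{5}$$

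*Step 2: the bootstrap array.* Replace $y_4$ by $\epsilon y_4$ in $f_z$, with $\epsilon\in[0,1]$. At $\epsilon=0$ we are in Step 1 with $\xi_tD_t$ as data. This replaces $(m,m_4,\varsigma)$ in (5) by $(\beta_3m,\beta_4m_4,\varsigma)$.

For every $\epsilon$, (4) gives $\theta_1=z+O(z^2)$, $\theta_2=-\gamma z^2+O(z^3)$ and $\theta_j=O(z^2)$ for $j\ge3$. Both $\xi_t$ and $D_t$ are uncorrelated with $\xi_tD_t$, so $y_3,y_4=O(z^2)$. By (4) again, $\theta_j=O(z^3)$ for $j\ge3$. Therefore
$$y_3=\bar\gamma\beta_3z^2+O(z^3),\qquad y_4=\bar\gamma mz^2+O(z^3),\qquad y_5=\beta_3z+O(z^2).$$
Since $\partial_\epsilon f=-y_3y_4+2\gamma zy_4y_5+O(z^5)$, identity (2) yields
$$\partial_\epsilon\Psi=\tfrac14(1-2\gamma)(1-6\gamma)\beta_3m\,z^5+O(z^6).\tag{6}$$
Thus local centering first enters at order five. Subtracting the two versions of (5) gives $b_3$ and $b_4$.

*Step 3: the fifth coefficient.* Take i.i.d. data and $\beta_3=1$. In Step 1 the Jacobian has determinant one, and the equations have Taylor coefficients that are polynomial in the moments. So the coefficient of $z^5$ in (5) is a polynomial $P(m_3,\dots,m_r)$ for some finite $r$. By (6),
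$$b_5=P(m_3,\beta_4m_4,\dots,\beta_rm_r)-P(m_3,m_4,\dots,m_r)+\tfrac14(1-2\gamma)(1-6\gamma)m_3 .$$
Formally setting $m_4=\dots=m_r=0$ shows that this polynomial is not identically zero at $\gamma_\star$.

The moment vectors $(m_3,\dots,m_r)$ of finitely supported standardized laws contain an open set. To see this, perturb the weights of such a law with $r+1$ atoms and use the invertibility of the Vandermonde matrix. Hence $b_5\ne0$ for some such law. Replacing $D$ by $-D$ replaces $\Psi_a(s)$ and $\Psi_a^*(s)$ by their values at $-s$, so we can make $b_5>0$. ∎

## A.5 Comparing two scans

Fix an array that is regular on $\mathcal B$, and a threshold $x$. Let $g=\lceil\tau^{-2}\rceil$. Group the pairs $([t_1,t_2],h)\in\mathcal B$ into *cells* according to the label $(\lfloor t_1/g\rfloor,\lfloor t_2/g\rfloor,h)$. Order the cells and choose any representative $a(i)$ in each cell $i$. Put
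$$\mathcal E_i=\Big\{\max_{b\in i}\mathsf T_b>x\Big\},\qquad p_i=\frac{e^{-K_{a(i)}(x)}}x,\qquad\Pi=\sum_ip_i .$$
By Lemma 6, $n^{-C}\le p_i\le n^{-c}$. We enlarge $C_0$ so that $\mathbb P(G^c)\le n^{-10}\min_ip_i$.

For cells with the same horizon, let $\rho(i,j)$ be the sup-distance between their labels. Otherwise set $\rho(i,j)=\log n$. Two cells are *neighbors* if their representative intervals are within distance $L$. Each cell has $O((\log n)^2)$ neighbors.

For a fixed integer $R\ge1$, let $\mathcal E_i^R$ be the event that $\mathcal E_i$ occurs and no earlier $\mathcal E_j$ with $\rho(i,j)\le R$ occurs.

A second array that is regular on $\mathcal B$, marked by $\dagger$ and equipped with a threshold $x^\dagger$, is *comparable* to the first if
$$x^\dagger/x\to1,\qquad\max_{a\in\mathcal B}\ \tau^2\sum_{t\in I}|\sigma_t^2-\sigma_t^{\dagger2}|\to0 .$$
We use the same cells, order and representatives for both.

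**Lemma 8.** *Uniformly over cells, $\mathbb P(\mathcal E_i)\asymp p_i$. For fixed $R$, we have $\mathbb P(\mathcal E_i^R)=p_i(w_i+o(1))$ with bounded weights $w_i\ge0$. For comparable arrays, $\max_i|w_i-w_i^\dagger|\to0$.*

*Proof.* Constants may depend on $R$. Let $a=a(i)=(I,h)$, and let $(\theta,\lambda,y)$ solve (1) at $s=x/\sqrt{|I|}$. Define
$$W=\theta\cdot\sum_I(Y_t-y),\qquad d\tilde{\mathbb P}/d\mathbb P=e^{K_a(x)+W}.$$
Then $\mathbb P(\mathcal E)=p_i\,x\,\tilde{\mathbb E}[e^{-W};\mathcal E]$ for every event $\mathcal E$. Under $\tilde{\mathbb P}$ the $Y_t$ remain independent and uniformly sub-exponential, their means and covariances change by $O(\tau)$, and $\tilde{\mathbb E}\bar Y_a=y$.

Below, $b=(J,h)$ ranges over the members of cells within distance $R$ of $i$. Let $\partial$ be the union of the sets $I\triangle J$. It has $O(g)=o(L)$ points. Split $I\setminus\partial$ into two halves. Let $Z_1,Z_2$ be $L^{-1/2}$ times the sums of $Y_t-\tilde{\mathbb E}Y_t$ over these halves. Let
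$$N=\tau\max_E\Big|\sum_{t\in E}(Y_t-\tilde{\mathbb E}Y_t)\Big|,$$
where the maximum is over intervals $E\subset\partial$. The variables $Z_1,Z_2,N$ are independent. Since $\tau^2|\partial|=O(1)$ and $\tau\to0$, Doob's inequality bounds every fixed exponential moment of $N$ for large $n$.

*Step 1: linearization.* Put $s_b=x/\sqrt{|J|}$ and $F_b=\lambda|J|f_{s_b}(\bar Y_b)$. On $G$, $\mathsf T_b>x$ if and only if $F_b>0$. With $\varepsilon_t=\mathbf 1_J(t)-\mathbf 1_I(t)$, define
$$\Gamma_b=\theta\cdot\sum_t\varepsilon_t(Y_t-y)+\lambda|J|(s-s_b)v^\gamma .$$
This depends only on the dates in $\partial$, and $\Gamma_a=0$. We have
$$\tilde{\mathbb E}X_t=\lambda_0\sigma_t^2\mathbf 1_I(t)+O(\tau^2),\qquad\tilde{\mathbb E}Y_{t,3}=O(\tau),$$
$$|J|(s-s_b)=\frac s2\sum_t\varepsilon_t+O(\tau g^2/L).$$
Together with (3), these give
$$\begin{aligned}\Gamma_b={}&\lambda_0\sum_t\varepsilon_t(X_t-\tilde{\mathbb E}X_t)\\&+\lambda_0^2\sum_t\varepsilon_t\Big\{\sigma_t^2\mathbf 1_I(t)-\frac v2-\gamma(\sigma_t^2-v)\Big\}+O(\delta(1+N)).\end{aligned}\tag{7}$$
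In particular, $|\Gamma_b|\le C(1+N)$.

Let $V=\sum_J(Y_t-y)$ and $\omega=1+|Z_1|+|Z_2|+N/x$. Since $\tilde{\mathbb E}V=O(\tau^{-2})$ and $\tilde{\mathbb E}V_3=O(\tau^{-1})$,
$$\tau|V|/\sqrt L\le C\delta\omega,\qquad|V_3|/\sqrt L\le C\omega .$$
On $G$ we have $\bar Y_b-y=o(1)$. The only nonlinear part of $u$ is $-y_3y_4$, and the Hessian of $sq^\gamma$ is $O(\tau)$. Taylor expansion at $y$ therefore gives, on $G$,
$$|F_b-W-\Gamma_b|\le C\Big(\frac{\tau|V_3||V|}L+\frac{\tau^2|V|^2}L+\frac{|V|}L+\tau\Big)\le C\delta\omega^2 .$$

On $G$ we also have $|Z_j|\le Cx$ and $N\le Cx^2$. Define
$$\Xi_j=C_1\big\{1+N+\sqrt\delta\min(|Z_j|^2,x|Z_j|)\big\},\qquad\Xi=\max(\Xi_1,\Xi_2).$$
For large $C_1$, on $G$,
$$|\Gamma_b|\le\Xi,\qquad|F_b-W|\le\Xi,\qquad|F_b-W-\Gamma_b|\le\sqrt\delta\,\Xi .\tag{8}$$
By (M1) and $\delta\to0$, we have $\tilde{\mathbb E}e^{2\Xi_j}\le C$.

*Step 2: an integrable bound.* Each half of $I\setminus\partial$ contributes variance of order $x^2$ to $W$. Its Berry–Esseen error (M2) is $O(L^{-1/2})=O(\tau/x)$. So, given all dates outside either half, $W$ falls in an interval of length $\eta$ with probability at most $C(\eta+\tau)/x$.

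On $\{\Xi=\Xi_1\}$, bound the event below by $\{W\ge-\Xi_1,\ \Xi_1>r\}$ and integrate over the second half first. Do the reverse on $\{\Xi=\Xi_2\}$. Summing over unit intervals gives, for $r\ge0$,
$$\mathbb P(W\ge-\Xi,\ \Xi>r)\le Cp_i\sum_{j=1}^2\tilde{\mathbb E}[e^{\Xi_j};\Xi_j>r]\le Ce^{-r}p_i .\tag{9}$$

*Step 3: the weights.* Let $\Gamma_+$ be the maximum of $\Gamma_b$ over cell $i$. Let $\Gamma_-$ be its maximum over the earlier cells within distance $R$, or $-\infty$ if there are none. We compare $\mathcal E_i^R$ with the event $\{-\Gamma_+<W\le-\Gamma_-\}$.

By (8), on $G$ both events imply $W\ge-\Xi$. On $G\cap\{\Xi\le r\}$ they differ only if $W$ lies within $r\sqrt\delta$ of $-\Gamma_+$ or $-\Gamma_-$. Their probabilities therefore differ by at most
$$Cp_i\{e^{-r}+e^r(r\sqrt\delta+\tau)\}+\mathbb P(G^c).$$
Letting $n\to\infty$ and then $r\to\infty$ shows that the difference is $o(p_i)$.

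Given the dates in $\partial$, $W$ has mean $O(N)$ and variance $x^2v^{2\gamma-1}(1+o(1))$. On $\{N\le r\}$, (M2) and integration by parts give
$$x\,\tilde{\mathbb E}\big[e^{-W};-\Gamma_+<W\le-\Gamma_-\mid\partial\big]=\frac{v^{1/2-\gamma}}{\sqrt{2\pi}}\,(e^{\Gamma_+}-e^{\Gamma_-})_++o(1).$$
Both main terms are always at most $Ce^{CN}$, which is uniformly integrable. Hence we may take
$$w_i=\frac{v^{1/2-\gamma}}{\sqrt{2\pi}}\,\tilde{\mathbb E}(e^{\Gamma_+}-e^{\Gamma_-})_+ .$$
The same calculation with $R=1$ and $\Gamma_-=-\infty$ applies to $\mathcal E_i$. Since $\Gamma_+\ge\Gamma_a=0$, it gives $\mathbb P(\mathcal E_i)\asymp p_i$.

*Step 4: comparable arrays.* The first term of (7) is built from four independent walks, running inward and outward from the endpoints of $I$. By (M3), each can be coupled to a Gaussian walk with the same variances. The third moment of the maximal error is $O(\tau^3g)=o(1)$.

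The set $\partial$ is covered by at most three windows in $\mathcal B$. Comparability therefore implies that the step variances of the two arrays' scaled walks differ by $o(1)$ in total. So their Gaussian walks can be coupled with maximal error $o_p(1)$. Comparability also makes $v-v^\dagger$ and the differences of the drift terms in (7) uniformly $o(1)$. Thus $\max_b|\Gamma_b-\Gamma_b^\dagger|=o_p(1)$ under a coupling. Uniform integrability gives $w_i-w_i^\dagger\to0$. ∎

The next lemma shows that distant cells rarely exceed the threshold together.

**Lemma 9.** *For neighbors $i,j$,*
$$\mathbb P(\mathcal E_i\cap\mathcal E_j)\le Ce^{-c\rho(i,j)}(p_i+p_j)+\mathbb P(G^c).$$

*Proof.* Use the preceding construction with $R=1$ for both cells, with primes for $j$. Let $\ell_t=\mathbf 1_I(t)\,\theta\cdot Y_t^{(h)}$, and define $\ell_t'$ likewise. Put
$$\phi(\epsilon)=\sum_t\log\mathbb E\,e^{(1-\epsilon)\ell_t+\epsilon\ell_t'},\qquad0\le\epsilon\le1 .$$
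Under each of these tilts, we claim
$$\phi''(\epsilon)=\sum_t\operatorname{Var}_\epsilon(\ell_t-\ell_t')\ge c(\rho-1),\qquad\sum_t\operatorname{Var}_\epsilon(\ell_t+\ell_t')\asymp x^2 .\tag{10}$$
By (3), each variance equals $\operatorname{Var}(\lambda_0\mathbf 1_IX_t\mp\lambda_0'\mathbf 1_{I'}X_t')+O(\tau^3)$. For equal horizons, (10) follows from $\lambda_0,\lambda_0'\asymp\tau$ and $|I\triangle I'|\ge cg(\rho-1)$.

For distinct horizons, each date in $I\setminus I'$ contributes at least $c\tau^2$. Both sums are therefore at least
$$c\sum_I\operatorname{Var}(\lambda_0X_t\mp\lambda_0'X_t')-O(\tau^3L).$$
Assumption 1 bounds this below by $c\log n$, which proves (10).

By (10),
$$\mathbb Ee^{(K+W+K'+W')/2}=e^{\phi(1/2)-\phi(0)/2-\phi(1)/2}\le Ce^{-c_0\rho},$$
where $K,K'$ are the two rates. Under the midpoint tilt, (M2) bounds the probability that $(W+W')/2$ lies in any unit interval by $C/x$. Hence
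$$\mathbb P(W+W'\ge-2r)\le Ce^{r-c_0\rho}\sqrt{p_ip_j}.$$
On $G\cap\mathcal E_i\cap\mathcal E_j$ we have $W\ge-\Xi$ and $W'\ge-\Xi'$. So either $W+W'\ge-2r$, or the event in (9) occurs for one of the cells. Take $r=c_0\rho/2$. ∎

We can now compare two maxima without finding the limit law of either.

**Proposition 10.** *Let $F=\mathbb P(\max_{\mathcal B}\mathsf T_a\le x)$ for a regular array.*

*(a) If $\liminf F>0$, then $\Pi=O(1)$.*

*For a comparable array, let $\underline\Delta$ and $\overline\Delta$ be the minimum and maximum over $\mathcal B$ of $K_a^\dagger(x^\dagger)-K_a(x)$.*

*(b) If $F^\dagger$ stays in a compact subset of $(0,1)$, then*
$$(F^\dagger)^{\exp\overline\Delta}-o(1)\le F\le(F^\dagger)^{\exp\underline\Delta}+o(1).$$

*(c) If $\limsup\overline\Delta\le0$, then $F\ge F^\dagger-o(1)$.*

*Proof.* Constants here do not depend on $R$. Put $\Pi_R=\sum_i\mathbb P(\mathcal E_i^R)$. Lemma 9 gives
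$$\sum_{\substack{i,j\text{ neighbors}\\ \rho(i,j)>R}}\mathbb P(\mathcal E_i\cap\mathcal E_j)\le(Ce^{-cR}+o(1))\,\Pi .\tag{11}$$

Suppose $\mathcal E_i$ occurs and no cell at distance in $(R,2R]$ has an exceedance. Then $\mathcal E_j^R$ occurs for the earliest exceeding cell $j$ within distance $R$ of $i$. Each $j$ arises from at most $(2R+1)^2$ cells $i$. Lemma 8 and (11) thus give
$$\Pi_R\ge cR^{-2}\Pi\tag{12}$$
for large fixed $R$ and large $n$.

No $\mathcal E_i$ occurs if and only if no $\mathcal E_i^R$ occurs. For large $n$, $\mathcal E_i^R$ is independent of the family indexed by its non-neighbors. Distinct events $\mathcal E_i^R,\mathcal E_j^R$ with $\rho(i,j)\le R$ are disjoint. Therefore (M4), (11), (12) and $p_i\le n^{-c}$ yield
$$|F-e^{-\Pi_R}|\le CR^2e^{-cR}+o(1).\tag{13}$$
Together with (12), this proves (a).

By Lemma 8 and (12), $\Pi_R\sim\sum_iw_ip_i$ and $\Pi_R^\dagger\sim\sum_iw_ip_i^\dagger$, with the same weights. Hence
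$$(1-o(1))e^{\underline\Delta}\le\Pi_R/\Pi_R^\dagger\le(1+o(1))e^{\overline\Delta}.$$
In case (b), (13) also gives $\Pi_R^\dagger=-(1+O(R^2e^{-cR})+o(1))\log F^\dagger$. Finally, $\sup_{t\ge0}|e^{-(1+\eta)t}-e^{-t}|=O(|\eta|)$ as $\eta\to0$. Parts (b) and (c) follow from (13) by letting $n\to\infty$ and then $R\to\infty$. ∎

Applying (c) to one array at $x-1/n$ and $x$ shows that atoms are negligible. Thus, if the $\pi$-quantile $x$ of $\max_{\mathcal B}\mathsf T_a$ is a threshold, then
$$\mathbb P\Big(\max_{\mathcal B}\mathsf T_a\le x\Big)\to\pi .\tag{14}$$

## A.6 The conditional bootstrap distribution

The next lemma lets us replace the conditional bootstrap law by its expectation.

**Lemma 11.** *Let the bootstrap array be regular on $\mathcal B$, and let $x$ be a threshold. Then $\Phi=\mathbb P^*(\max_{\mathcal B}T_a^*\le x)$ satisfies $\Phi-\mathbb E\Phi=o_p(1)$.*

*Proof.* The claim is immediate along subsequences with $\mathbb E\Phi\to0$, so assume $\liminf\mathbb E\Phi>0$. Put $\pi_a=\mathbb P^*(T_a^*>x)$. Each cell has at most $L^2$ members. Lemma 8 and Proposition 10(a) therefore give $\sum_{\mathcal B}\mathbb E\pi_a\le CL^2$.

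Given the data, the bootstrap numerator is sub-Gaussian with variance proxy $CQ_a$. On $G$ we have $Q_a\le CL$, and an exceedance requires the numerator to exceed $cx\sqrt L$. So $\pi_a\le n^{-c}+\mathbb P^*(G^c)$, and
$$\mathbb E\pi_a^2\le n^{-c}\,\mathbb E\pi_a+\mathbb P(G^c).$$

Resampling $D_t$ affects only the $O(L^2)$ pairs $a$ whose windows contain $t$. It changes $\Phi$ by at most the sum of their $\pi_a$ before and after resampling. By (M5) and Cauchy–Schwarz,
$$\operatorname{Var}\Phi\le2\sum_t\mathbb E\Big(\sum_{a:\,t\in I}\pi_a\Big)^2\le CL^3\sum_{\mathcal B}\mathbb E\pi_a^2\le CL^5n^{-c}+o(1).$$
This tends to zero because $L=n^{o(1)}$. ∎

## A.7 Negative means

The following proposition extends size control to all of $H_0$. Write $K_a^0$ and $K_a^{0*}$ for the data and bootstrap rates computed from the centered data $(d_t)$.

**Proposition 12.** *Suppose $H_0$ holds and $\limsup_n\max_a\{K_a^{0*}(x)-K_a^0(x)\}\le0$ for every threshold $x$. Then $\limsup\mathbb P(T_{\max}>c^*)\le\alpha$.*

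*Proof. Step 1: effect of the means.* Centering the data raises $S_a$ by $M_a$. By boundedness, it changes $Q_a$ by at most $CM_a$. Also, $q^\gamma\ge q_0^\gamma-C|q-q_0|$ whenever $q\ge0$ and $q_0\ge c$. So the change in $x|I|^{1/2-\gamma}Q_a^\gamma$ can offset at most $O(\tau M_a)$ of the change in $S_a$. For any threshold $x$ and large $n$, on $G$,
$$T_a>x\quad\Longrightarrow\quad T_a^0>x+cM_a/\sqrt L,\tag{15}$$
where $c$ does not depend on $x$.

Since $\max_aT_a^0\le C\sqrt{\log n}$ with probability tending to one, we may restrict the data maximum to $\mathcal B=\{a:M_a\le C_2\tau L\}$ for a large constant $C_2$. The bootstrap array is regular on $\mathcal B$. Empty index sets below contribute nothing.

For $a\in\mathcal B$, interpolate $D_t^\epsilon=d_t+\epsilon\mu_t$ and let $\tilde{\mathbb E}$ denote the corresponding saddlepoint tilt. By (2),
$$\partial_\epsilon K_a^*=-\sum_I\mu_t\,\tilde{\mathbb E}\big[\theta_1\xi_t+2\theta_2\xi_t^2D_t^\epsilon+\theta_4+\theta_5\xi_t^2\big].$$
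Since $\tilde{\mathbb E}\xi_t=O(\tau)$, (3) gives
$$|K_a^*(x)-K_a^{0*}(x)|\le C\tau^2M_a .\tag{16}$$

*Step 2: a deterministic cutoff.* Fix $\eta\in(0,1-\alpha)$. Let $x$ be the larger of the lower bound in Lemma 5 and the $(1-\alpha-\eta)$-quantile of $\max_{\mathcal B}T_a^*$ under $\mathbb P$. Then $x$ is a threshold and $\mathbb P(\max_{\mathcal B}T_a^*>x)\le\alpha+\eta$.

Moreover, $\mathbb P(c^*\ge x)\to1$. This follows from Lemma 5 when $x$ is the lower bound, and from (14) and Lemma 11 when $x$ is the quantile.

*Step 3: windows with small means.* Let $\mathcal B_0=\{a\in\mathcal B:M_a\le\tau^{-3/2}\}$. There $\tau^2\sum_I\mu_t^2\le C\tau^{1/2}$, so the data and bootstrap arrays are comparable. By (16), the hypothesis and Proposition 10(c),
$$\mathbb P\Big(\max_{\mathcal B_0}T_a^0>x\Big)\le\alpha+\eta+o(1).$$
By (15), the same bound holds for $T_a$.

*Step 4: the remaining windows.* On $\mathcal B\setminus\mathcal B_0$, represent each cell $i$ by a member $a$ with the smallest $M_a$. Apply Lemma 8 at the raised threshold in (15). Using Lemma 6, the hypothesis and (16),
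$$\mathbb P\Big(G,\ \max_{b\in i}T_b>x\Big)\le\frac Cx e^{-K_a^0(x)-c\tau M_a}\le Cp_i^*e^{-c\tau M_a+C\tau^2M_a}\le Cp_i^*e^{-c'\tau^{-1/2}} .$$
Proposition 10(a) gives $\sum_ip_i^*=O(1)$, so these cells contribute $o(1)$ in total. Let $\eta\downarrow0$. ∎

## A.8 Proofs of the main theorems

*Proof of Theorem 2.* With zero means, both arrays are regular on $A$ and have the same $\sigma_t^2$. Let $F^*$ be the distribution function of $T^*_{\max}$ under $\mathbb P$, and let $x_n$ be its $(1-\alpha)$-quantile. By Lemma 5 and (14), $x_n$ is a threshold and $F^*(x_n)\to1-\alpha$.

Fix $\eta>0$. Moving the threshold by $\eta/x_n$ changes every rate by between $c\eta$ and $C\eta$. Proposition 10(b), applied to the bootstrap array against itself, gives
$$\limsup F^*(x_n-\eta/x_n)<1-\alpha<\liminf F^*(x_n+\eta/x_n).$$
By Lemma 11, $|c^*-x_n|\le\eta/x_n$ with probability tending to one.

Put $\Delta_a=K_a^*(x_n)-K_a(x_n)$. Apply Proposition 10(b) to the data array at $x_n\pm\eta/x_n$ and the bootstrap array at $x_n$. The rejection probability lies between $\mathcal S(\min\Delta_a-C\eta)-o(1)$ and $\mathcal S(\max\Delta_a+C\eta)+o(1)$. Since $\mathcal S$ is Lipschitz, we may let $\eta\downarrow0$. Lemma 7 gives the expansion of $\Delta_a$. ∎

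*Proof of Theorem 3.* At any threshold $z_a\asymp\tau$, and
$$L\tau^j=\Big(\frac{(\log n)^{j/(j-2)}}L\Big)^{(j-2)/2}.$$
In cases (i), (ii) and (iii), take $j=3$, $4$ and $5$ respectively, so that $j/(j-2)=\kappa$. All coefficients of order below $j$ vanish for every centered array. Hence $K_a^{0*}-K_a^0=O(L\tau^j)$. If $L/(\log n)^\kappa\to\infty$, Theorem 2 gives exactness and Proposition 12 gives validity.

For the converse, we exhibit a finitely supported law with $b_j>0$.

- In case (i), choose $m_3$ with the sign of $(1-\beta_3)(1-6\gamma)$.
- In case (ii) with $\beta_4>1$, choose any symmetric law, since $1-12\gamma+12\gamma^2<0$. This includes $\beta_3=1$, which forces $\beta_4\ge2$.
- In case (ii) with $\beta_4=1$, we have $\beta_3=0$ and $\gamma=1/6$. Then $b_4=m_3^2/18$, so choose $m_3\ne0$.
- In case (iii), use Lemma 7.

Draw all $D_t^{(h)}$ independently from this law. Then $\min_a\Delta_a\ge cL\tau^j$. If $L/(\log n)^\kappa\not\to\infty$, Theorem 2 shows that the rejection probability has limit superior above $\alpha$. If $L/(\log n)^\kappa\to0$, it tends to one.

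In case (iv), $b_3=0$ and $b_4\le-c$, because $\beta_4\ge2$ and $m_{4,a}\ge1$. Thus $K_a^0-K_a^{0*}\asymp L\tau^4>0$ for every array. Proposition 12 gives validity. Theorem 2 gives exactness if and only if $L\tau^4\to0$. ∎

*Proof of Theorem 4.* Under either hypothesis, $b_3=0$ and
$$b_4=-(\beta_4-1)(1-12\gamma+12\gamma^2)\,m_{4,a}/24,\qquad\beta_4>1 .$$
In (a), $L\tau^4\to\infty$. So $\Delta_a\to-\infty$ uniformly if $\gamma<\gamma_\star$, and $\Delta_a\to+\infty$ uniformly if $\gamma>\gamma_\star$.

In (b), the bootstrap array at $x_n$ has $n^{1+o(1)}$ cells with a common $p_i$. Lemma 8 and Proposition 10(a) give $\Pi\asymp1$. Hence $K_a^*(x_n)\sim\log n$, and Lemma 6 gives $Lz_a^2\sim2\log n$. It follows that $\Delta_a\to4b_4/\ell$. Theorem 2 completes both parts. ∎

**Remark.** Outside Section A.7, boundedness serves only to make the two arrays sub-exponential. Theorems 2 and 4 therefore also hold for uniformly sub-Gaussian data when the multipliers are bounded, as Mammen's are.

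## A.9 Miscellany

In (M1)–(M3), $\zeta_1,\dots,\zeta_m$ are independent and centered.

**(M1)** (Bernstein and Cramér; Petrov, 1975, Chapters III and VIII.) If the $\zeta_i$ are uniformly sub-exponential, then $\mathbb P(|\sum\zeta_i|>r)\le2e^{-c\min(r^2/m,\,r)}$. If their variances are also bounded below, then $\mathbb P(\sum\zeta_i>r\sqrt m)\ge e^{-Cr^2}$ for $1\ll r\ll\sqrt m$.

**(M2)** (Berry–Esseen.) With $V=\sum\mathbb E\zeta_i^2$, the Kolmogorov distance between the law of $\sum\zeta_i$ and $N(0,V)$ is at most $CV^{-3/2}\sum\mathbb E|\zeta_i|^3$.

**(M3)** (Sakhanenko, 1985.) There is a coupling with independent centered normals $\eta_i$ of the same variances such that $\mathbb E\max_k|\sum_{i\le k}(\zeta_i-\eta_i)|^3\le C\sum\mathbb E|\zeta_i|^3$.

**(M4)** (Arratia, Goldstein and Gordon, 1989, Theorem 1.) Suppose each event $E_i$ is independent of the family $\{E_j:j\notin N_i\}$, where $i\in N_i$. Put $\lambda=\sum\mathbb P(E_i)$. Then
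$$\Big|\mathbb P\Big(\bigcap_iE_i^c\Big)-e^{-\lambda}\Big|\le\frac1\lambda\sum_i\Big\{\sum_{j\in N_i}\mathbb P(E_i)\mathbb P(E_j)+\sum_{j\in N_i\setminus\{i\}}\mathbb P(E_i\cap E_j)\Big\}.$$

**(M5)** (Efron–Stein.) Let $\Phi$ be a square-integrable function of independent variables, and let $\Phi^{(t)}$ be its value after resampling the $t$th. Then $\operatorname{Var}\Phi\le\frac12\sum_t\mathbb E(\Phi-\Phi^{(t)})^2$.
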